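# A Distributed Cutting Plane Algorithm with Near-Optimal Local Oracle Complexity under Nonlinear Coupling Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider $N$ agents that minimise a sum of private costs subject to $s$ separable coupling inequalities. The problem is feasible, the local sets are compact and convex, and all functions are convex and take values in $[-1,1]$. Agent $i$ has $n_i$ variables and a first-order oracle that evaluates its cost and all its constraint functions at a point. We give a deterministic distributed algorithm that brings the cost error and every constraint violation to at most $\varepsilon$, while every agent $i$ makes $O(n_iL^{11})$ oracle calls. Here $L$ is logarithmic in $N$, $s$, $\max_i n_i$ and $1/\varepsilon$. An agent working alone already needs order $n_i\log(1/\varepsilon)$ calls in the worst case, so the bound is optimal for each agent up to polylogarithmic factors. Only oracle calls are counted: no efficient bound is claimed for local computation or communication.**

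***Index Terms*—Cutting Plane, Non-Smooth Optimisation, Coupling Constraints, Oracle Complexity, Distributed Algorithm**

## I. Introduction

In many resource allocation problems each agent controls a few variables, but these enter a large number of shared constraints, for example one for every location and scenario. The dependence is often nonlinear and non-smooth, and evaluating it may require a simulation. It is then natural to ask whether an agent must evaluate its functions more often because it belongs to a large coupled system.

Cutting plane methods are suited to this question, since a stored cut never becomes invalid. For one convex function of $n$ variables they reach accuracy $\varepsilon$ in $O(n\log(1/\varepsilon))$ evaluations, and this is optimal [1].

Several distributed versions exist. Constraint sets are exchanged in [2], and a central unit builds a model of each agent in [3]. Zhong and Angeli [4], whose work is our starting point, treat general convex coupling constraints by combining stored dual cuts with dynamic average tracking. Their analysis is asymptotic and does not count the cuts. The closest complexity results are due to Dong et al. [5] and Ghadiri et al. [6]. For convex blocks under known linear coupling, [5] bounds the total number of calls by the sum of the block dimensions, up to a logarithm, and [6] gives a weighted version. Nonlinear coupling fits that framework once an agent's constraint values are made additional variables, which raises its dimension from $n_i$ to $n_i+s+1$. Separate counts for different blocks of a saddle-point problem are obtained in [7], [8] under smoothness and strong convexity assumptions.

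For agents of equal dimension $n$, the best general high-accuracy bound known to us is thus of order $\min\{n+s,\,Nn\}$ calls per agent on average, ignoring logarithms. We reduce it to order $n$, for every agent, up to a polylogarithmic factor. The functions need only be convex and bounded on compact convex sets. No smoothness, strong convexity or Slater condition is used. As in [4], agents agree on a multiplier and exchange values and gradients of dual functions. Here these are dual functions of local cutting plane models, so the exchange costs no oracle calls.

Each agent keeps a probability distribution on its own $n_i$ variables and relinearises only when that distribution moves. This leaves errors in all $s$ constraints. The main step is to show that a few suitably chosen extra evaluations keep these errors from accumulating in any constraint, so that an average of the iterates is nearly feasible.

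Several tools are borrowed. Gibbs distributions and their centroids are used in [5], [9], the entropy inequality is Csiszár's [10], and the reweighting of agents follows Clarkson [11]. The extra evaluations are selected by multiplicative weights [12], with experts built from a mistake-bound learner as in [13], here the perceptron. The resulting game is related in spirit to the chasing game of [14].

## II. Problem Setup and Preliminaries

The agents $\mathcal N=\{1,\dots,N\}$ solve

$$
f^*=\inf\Big\{\sum_{i}f_i(x_i)\;:\;\sum_i g_i(x_i)\le \mathbf 0,\ \ x_i\in\mathcal X_i\subset\mathbb R^{n_i}\Big\},\tag{1}
$$

where $g_i$ has $s$ components. Write $h_i=(f_i,g_i)$, with components $h_{ij}$, $j=0,\dots,s$, and let $\bar n=\max_i n_i$. For $\varepsilon\in(0,1)$, an *$\varepsilon$-solution* is a point of $\prod_i\mathcal X_i$ with $\sum_if_i(x_i)\le f^*+\varepsilon$ and $\sum_ig_i(x_i)\le\varepsilon\mathbf 1$.

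*Assumption 1 (Convexity and Boundedness):* Each $\mathcal X_i$ is compact and convex, has nonempty interior, and is known to agent $i$. Each $h_{ij}:\mathcal X_i\to[-1,1]$ is convex. Problem (1) is feasible.

*Assumption 2 (Local Oracle):* One call by agent $i$ at an interior point $z$ of $\mathcal X_i$ returns $h_{ij}(z)$ and a subgradient of $h_{ij}$ at $z$, for all $j$.

Any other known bound on the functions is handled by rescaling $\varepsilon$. Affine equalities, and local constraints given by the oracle, can be included among the $s$ rows.

We use the following constants, where $C_*$ is a sufficiently large absolute constant:

$$
\begin{gathered}
R=C_*N\bar n(s+1)/\varepsilon,\quad L=\ln R,\quad K=\lfloor R^2\rfloor,\quad \zeta=R^{-5},\quad \theta=\frac{\varepsilon}{14N},\\
\rho=\frac1{400},\quad \gamma=\frac1{20000L^2},\quad \delta=\frac{\gamma}{4000},\quad \Gamma=\frac{144L^3}{\delta^2}.
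\end{gathered}\tag{2}
$$

Let $\mathcal T=\{2^k\zeta:0\le k\le\lceil 7L/\ln2\rceil\}$ and $D=|\mathcal T|+1\le12L$. The largest element of $\mathcal T$ is at least $R^2$.

### A. Linear Approximation and Smoothed Dual Functions

Bisection on the cost reduces (1) to systems of the form

$$
\sum_i h_i(x_i)\le b,\qquad x_i\in\mathcal X_i,\qquad b=(b_0,\mathbf 0).\tag{3}
$$

An oracle call at $z$ gives one *cut* for each $j$, namely an affine minorant of $h_{ij}$ that is exact at $z$. The *model* $m_{ij}$ is the maximum of the constant $-1$ and all cuts obtained so far. Thus $-1\le m_{ij}\le h_{ij}$, the model is exact at every evaluated point, and it only increases.

Let $\lambda_i$ be the uniform probability measure on $\mathcal X_i$. Given a weight $w_i>0$ and a multiplier $\mu\in\mathbb R^{s+1}_+$, define

$$
q_i(\mu)=-w_i\ln\int e^{-\mu^Tm_i/w_i}\,d\lambda_i,\qquad 
d\nu_i=e^{(q_i(\mu)-\mu^Tm_i)/w_i}\,d\lambda_i .\tag{4}
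$$

The probability measure $\nu_i$ is log-concave. With $\mathrm{KL}$ denoting relative entropy,

$$
\nabla q_i(\mu)=\mathbb E_{\nu_i}m_i,\qquad w_i\,\mathrm{KL}(\nu_i\|\lambda_i)=q_i(\mu)-\mu^T\nabla q_i(\mu).\tag{5}
$$

The Hellinger distance $H(\nu,\nu')$ is the $L^2$ distance between the square roots of the densities. It bounds the total variation distance from above, and $H(\nu,\nu')^2\le\mathrm{KL}(\nu\|\nu')$.

## III. Averaged Cutting Planes

The algorithm runs a common virtual clock $t$ from $0$ to $1$. Clock time serves only as an averaging weight: the output of agent $i$ is essentially the time average of the mean $\bar z_i$ of $\nu_i$.

At each iteration, with $W=\sum_in_iw_i$ and $b'=b+4N\theta\mathbf 1$, the agents find a multiplier $\mu\ge\mathbf 0$ that satisfies either

$$
\sum_iq_i(\mu)>\mu^T(b+2N\theta\mathbf 1)+LW\tag{6}
$$

or

$$
\sum_i\nabla q_i(\mu)\le b',\qquad \mu^T\Big(b'-\sum_i\nabla q_i(\mu)\Big)\le\zeta .\tag{7}
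$$

Condition (6) certifies that (3) is infeasible. Condition (7) is approximate optimality for the smoothed dual problem.

### A. Communication and Local Estimation

*Assumption 3 (Communication):* Agents have distinct labels and know $N,\bar n,s,\varepsilon$. They communicate over a time-varying directed graph. From any step onwards, the union of its edge sets is strongly connected.

By relaying labelled messages, all agents can compute sums and minima of local quantities in finite time. They share only $q_i(\mu)$, $\nabla q_i(\mu)$, $n_iw_i$, a flag and a timer.

The rest of this subsection concerns one agent, whose index is dropped. By John's theorem, choose affine coordinates in which $\mathcal X$ contains the unit ball and lies in the ball of radius $n$, both centred at $0$. For $M\succ0$ write $\|v\|_{M^{-1}}=(v^TM^{-1}v)^{1/2}$.

**Phases.** To open a phase, the agent stores its current distribution as $\nu^\circ$, with mean $z^\circ$ and covariance $\Sigma$. It calls the oracle at $z^\circ$, obtaining cuts $\ell^\circ_j$, and sets

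$$
\mathcal B=\{u:\|u\|_{\Sigma^{-1}}\le\rho\}.
$$

The phase closes at the first iteration with $H(\nu,\nu^\circ)>\delta$.

**Reserve.** Across all phases, the agent keeps a growing list of evaluated points $z_l$ with weights $\beta_l>0$, called the reserve. Put

$$
v_l=\beta_l(1,z_l)\in\mathbb R^{n+1},\qquad M=\sum_lv_lv_l^T .
$$

Initially the reserve consists of the $2n$ points $\pm e_k/2$, each with weight $\zeta$, where $e_k$ are the coordinate vectors.

**Slots.** The clock time of a phase is divided into slots. At the start of a slot, the agent calls the oracle at the barycentre $\sum_l\beta_lz_l/\sum_l\beta_l$ of the reserve. It then sets

$$
\kappa=\max_{u\in\mathcal B}\|(1,z^\circ+u)\|_{M^{-1}},\qquad
\alpha=\begin{cases}\zeta^2&\text{in the first slot of a phase,}\\ \min\{2\alpha^-,\gamma/\kappa\}&\text{otherwise,}\end{cases}\tag{8}
$$

where $\alpha^-$ is the length of the preceding slot. It also chooses $D$ directions in $\mathcal B$, as described below, with repetitions allowed.

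The slot is *completed* when $\alpha$ units of clock time have elapsed. The agent then forms the time average $p$ of $\bar z$ over the slot and calls the oracle at the $2D$ points $p\pm u$, where $u$ runs through the chosen directions.

These points enter the model at once. They enter the reserve, each with weight $\alpha/(2D)$, only when the next slot of the same phase is completed. The slot that produced them is then called *confirmed*.

**Directions.** One direction $u^0$ maximises $\|(0,u)\|_{M^{-1}}$ over $\mathcal B$. There is one further direction $u^\eta$ for each threshold $\eta\in\mathcal T$. Using the reserve at the start of the slot, define

$$
c_l(u)=\alpha\,v_l^TM^{-1}(0,u),\qquad 
a_j(u)=\alpha\,(\nabla\ell_j^\circ)^Tu-\sum_lc_l(u)\beta_lh_j(z_l),\tag{9}
$$

and pad $c(u)$ with zeros to a vector of $\mathbb R^K$.

Every phase with a confirmed slot yields one *round* when it ends. The data $\mathcal B_\tau,a_\tau,c_\tau,u^\eta_\tau$ of round $\tau$ are those of the last confirmed slot of that phase. If this slot has length $\alpha$, and $\mathcal U_\tau$ is the clock time of the phase after it, put

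$$
d_\tau=\frac{\rho}{102\,\delta\alpha}\int_{\mathcal U_\tau}(\bar z_t-z^\circ)\,dt .\tag{10}
$$

For each $\eta$ the agent maintains a finite family of *experts*. An expert consists of a row $j$ and a word of length at most $2R^2/\eta$ over an alphabet of $5K$ letters. It holds a vector $\hat r\in\mathbb R^K$, which starts at zero and is built as follows:

- each letter $l\in\{1,\dots,K\}$ adds $\eta$ to coordinate $l$ at the outset;
- each letter $(\tau,\mathrm u,\pm)$, $\tau\le K$, adds $\pm\eta\,c_\tau(u_\tau^\eta)$ after round $\tau$;
- each letter $(\tau,\mathrm d,\pm)$, $\tau\le K$, adds $\pm\eta\,c_\tau(d_\tau)$ after round $\tau$.

An expert *fires* on $u$ if $|a_j(u)+c(u)^T\hat r|\ge2\eta$. Its initial score is $(10K)^{-\text{length}}$. In every slot, $u^\eta$ maximises over $\mathcal B$ the total score of the experts that fire. At the end of round $\tau$, before $\hat r$ is updated, each score is multiplied by

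$$
1+\tfrac12\mathbb 1[\text{fires on }d_\tau]-\tfrac12\mathbb 1[\text{fires on }u^\eta_\tau],\tag{11}
$$

where firing refers to $a_\tau,c_\tau$. Scores and vectors do not change during a phase. Hence $u^\eta_\tau$ is a maximiser for round $\tau$, whichever slot turns out to be the last confirmed one.

### B. Distributed Cutting Plane Algorithm

Algorithm 1 treats one system (3). All ties are broken by fixed rules.

---

**Algorithm 1** Averaged Cutting Plane Algorithm

1. **Initialisation:** $t=0$ and $w_i=1/n_i$. Each agent evaluates its initial reserve.
2. **Evolution:** for $k=0,1,\dots$, perform steps 3–7.
3. Find a common $\mu\ge\mathbf 0$ satisfying (6) or (7). If (6) holds, return "infeasible". Otherwise form $\nu_i$ and $\bar z_i$.
4. Each agent with an open phase and $H(\nu_i,\nu_i^\circ)>\delta$ closes that phase. It updates its experts if the phase yields a round, and sets $w_i\leftarrow w_i\big(1+\frac1{n_i\Gamma}\big)$.
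5. Each agent without an open phase opens one and starts its first slot. If any agent has done so, go to the next iteration without advancing the clock.
6. Keeping all $\nu_i$ fixed, advance $t$ until some slot expires or $t=1$. If $t=1$, all phases end and agent $i$ returns $x_i=(1-\theta)\int_0^1\bar z_{i,t}\,dt$.
7. Each agent whose slot has expired completes it, confirms the preceding slot of the phase if there is one, and starts a new slot.

---

Whenever the clock advances, (7) holds for the current models and every $\nu_i$ is within distance $\delta$ of $\nu_i^\circ$.

### C. Technical Analysis

The following four lemmas are proved in the Appendix. The first concerns step 3, and the second describes the geometry within a phase.

*Lemma 1:* If (6) holds, then (3) is infeasible. A multiplier satisfying (6) or (7) always exists. It can be found by finitely many exchanges of $q_i$ and $\nabla q_i$, without oracle calls.

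*Lemma 2:* Let $\nu^\circ,\nu$ be log-concave probability densities on $\mathcal X$ with $H(\nu,\nu^\circ)\le\delta$. Let $z^\circ,\bar z$ be their means, and define $\Sigma,\mathcal B$ from $\nu^\circ$ as above. Then:

(i) $z^\circ+2\mathcal B$ lies in the interior of $\mathcal X$.

(ii) $\|\bar z-z^\circ\|_{\Sigma^{-1}}\le17\delta\le\rho$.

(iii) Every convex $F:\mathcal X\to[0,\infty)$ with $F(z^\circ)=0$ satisfies $2\max_{z^\circ+2\mathcal B}F\le\mathbb E_\nu F-F(\bar z)$.

The third lemma counts the calls. Its proof does not depend on how the directions $u^\eta$ are chosen.

*Lemma 3:* (i) Within a phase, slot lengths are nondecreasing and $\alpha\kappa\le\gamma$. All evaluated points are interior. Moreover, $\|c(u)\|_2\le1$ on $\mathcal B$, and $d_\tau\in\mathcal B_\tau$.

(ii) Agent $i$ has $O(n_iL^8)$ phases and $O(n_iL^9)$ slots, and makes $O(n_iL^{10})$ oracle calls. The numbers of iterations, rounds and reserve points stay below $K$.

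The fourth lemma bounds the effect of the movements $d_\tau$, which an agent cannot foresee, by that of the directions it has chosen.

*Lemma 4:* Fix an agent and a row $j$. Let $r\in\mathbb R_+^K$ with $\|r\|_1\le\Lambda\le R^2$, where $r$ and $\Lambda$ may depend on the whole run. Put $\varphi_\tau(u)=a_{\tau,j}(u)+c_\tau(u)^Tr$. Then

$$
\sum_\tau\min\{\Lambda,|\varphi_\tau(d_\tau)|\}\le 3\zeta K+12\sum_\tau\sum_{\eta\in\mathcal T}|\varphi_\tau(u_\tau^\eta)|+120\,DL\Lambda .\tag{12}
$$

These facts lead to the main result.

***Theorem 5:*** *Let Assumptions 1–3 hold and let $\varepsilon\in(0,1)$.*

*(i) Algorithm 1 terminates, and every agent $i$ makes $O(n_iL^{10})$ oracle calls. If it returns "infeasible", then (3) has no solution.*

*(ii) Otherwise its output satisfies $x_i\in\mathcal X_i$ and $\sum_ih_i(x_i)\le b+\frac\varepsilon2\mathbf 1$.*

*(iii) With bisection on $b_0$, it yields an $\varepsilon$-solution of (1), and every agent $i$ makes $O(n_iL^{11})$ oracle calls in total.*

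*All implied constants are absolute.*

*Proof:* (i) This follows from Lemmas 1 and 3.

(ii) Fix an agent and a row $j$. Write $h$ for the true function and $m_t$ for its model at clock time $t$. The output $x$ is an interior point of $\mathcal X$, so $h$ has an affine minorant $\psi$ with $\psi(x)=h(x)$. Define

$$
Y=\int_0^1\mathbb E_{\nu_t}m_t\,dt,\qquad S=\int_0^1\mathbb E_{\nu_t}(m_t-\psi)\,dt .
$$

We shall prove that

$$
S\ge-\theta.\tag{13}
$$

Since $|Y|\le1$ and $\psi(0)\le1$, this gives

$$
h(x)=(1-\theta)(Y-S)+\theta\psi(0)\le Y+3\theta .
$$

By (5) and (7), the values $Y$ of the agents sum to at most $b_j+4N\theta$. Hence $\sum_ih_{ij}(x_i)\le b_j+7N\theta=b_j+\varepsilon/2$, as required.

*1) The available slack.* The affine function $1-\psi$ is nonnegative on $\mathcal X$ and at most $2$ at $x$. Since $x\in(1-\theta)\mathcal X$, it is at most $2/\theta$ at $0$. For $z\in\mathcal X$ we have $-z/n\in\mathcal X$ and $0=\frac1{n+1}z+\frac n{n+1}(-z/n)$. Therefore

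$$
0\le h-\psi\le1-\psi\le 2(n+1)/\theta\le R\quad\text{on }\mathcal X .\tag{14}
$$

Using the final reserve, define

$$
J_t=\mathbb E_{\nu_t}m_t-m_t(\bar z_t),\qquad r_l=\beta_l(h-\psi)(z_l),\qquad \Lambda=\sum_lr_l+\frac12\int_0^1J_t\,dt .
$$

Here $r_l\ge0$, and $0\le J_t\le2$ by Jensen's inequality and $|m_t|\le1$. The reserve weights sum to at most $2$, so $\Lambda\le2R+1\le R^2$. The initial reserve contributes at most $2n\zeta R\le R^{-3}$ to $\sum_lr_l$. Also,

$$
S=\int_0^1J_t\,dt+\int_0^1(m_t-\psi)(\bar z_t)\,dt.\tag{15}
$$

*2) Confirmed slots.* Let $I$ be a confirmed slot, with length $\alpha$, average $p$ and successor $I^+$. Let $\ell^\circ$ be the cut for row $j$ at the centre of its phase, and put $A=\ell^\circ-\psi$. Let $Z$ be the list of its $2D$ points $p\pm u$, and let $r(I)$ be the sum of their $r_l$. Finally, put $E_I=\max_{z\in Z}(h-\ell^\circ)(z)$.

During $I^+$ the model is exact on $Z\subset z^\circ+2\mathcal B$. Lemma 2(iii) with $F=m_t-\ell^\circ$ therefore gives $2E_I\le J_t$ on $I^+$. Since $I^+$ is completed and is at least as long as $I$,

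$$
\alpha E_I\le\frac12\int_{I^+}J_t\,dt.\tag{16}
$$

As $m_t\ge\ell^\circ$ and $A$ is affine,

$$
\int_I(m_t-\psi)(\bar z_t)\,dt\ge\alpha A(p)=\frac{\alpha}{2D}\sum_{z\in Z}A(z)\ge r(I)-\alpha E_I .\tag{17}
$$

Writing $A=(h-\psi)-(h-\ell^\circ)$, we also obtain

$$
\sum_u\alpha|\nabla A^Tu|=\frac\alpha2\sum_u|A(p+u)-A(p-u)|\le D\,r(I)+\frac D2\alpha E_I,\tag{18}
$$

where $u$ runs through the $D$ directions of the slot.

A phase with no confirmed slot lasts at most $3\zeta^2$, and $m_t-\psi\ge-2$. All such phases together contribute at least $-6\zeta^2K\ge-R^{-3}$ to the second integral in (15). For each other phase, define its deficit

$$
U_\tau=-\int_{\mathcal U_\tau}(m_t-\psi)(\bar z_t)\,dt .
$$

Distinct confirmed slots have distinct successors, so (15)–(17) give

$$
S\ge\Lambda-2R^{-3}-\sum_\tau U_\tau .\tag{19}
$$

*3) Two bounds on a deficit.* Fix a round $\tau$, and take $\alpha,\kappa,M$ from its last confirmed slot. By (9), $\sum_lc_l(u)v_l=\alpha(0,u)$, and hence $\sum_lc_l(u)\beta_l\psi(z_l)=\alpha\nabla\psi^Tu$. With $r$ as in step 1, the function in Lemma 4 is therefore

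$$
\varphi_\tau(u)=\alpha\,\nabla A^Tu .\tag{20}
$$

Since $A(z^\circ)=(h-\psi)(z^\circ)\ge0$, we have $(m_t-\psi)(\bar z_t)\ge\nabla A^T(\bar z_t-z^\circ)$. Then (10) gives the first bound:

$$
U_\tau\le\frac{102\,\delta}{\rho}|\varphi_\tau(d_\tau)|\le12\gamma\,|\varphi_\tau(d_\tau)|.\tag{21}
$$

For the second bound, let $\ell^b$ be the cut taken at the barycentre at the start of that slot. In this paragraph, sums run over the reserve at that moment. Since $\ell^b=h\ge\psi$ at the barycentre,

$$
\sum_l\beta_l(h-\ell^b)(z_l)\le\sum_l\beta_l(h-\psi)(z_l)\le\Lambda .
$$

All these terms are nonnegative, so $\sum_l\beta_l|(\ell^b-\psi)(z_l)|\le2\Lambda$. By the Cauchy–Schwarz inequality and Lemma 2(ii), for $t\in\mathcal U_\tau$,

$$
|(\ell^b-\psi)(\bar z_t)|\le\|(1,\bar z_t)\|_{M^{-1}}\Big(\sum_l\beta_l^2\,(\ell^b-\psi)(z_l)^2\Big)^{1/2}\le2\kappa\Lambda .
$$

The set $\mathcal U_\tau$ consists of one completed slot and at most one further slot, so its length is at most $2\alpha+4\alpha$. On it $m_t\ge\ell^b$. Thus

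$$
U_\tau\le12\alpha\kappa\Lambda\le12\gamma\Lambda .\tag{22}
$$

*4) Summing the deficits.* By (16), (18) and (20), $\sum_\tau\sum_\eta|\varphi_\tau(u^\eta_\tau)|\le D\Lambda$. Combining (21), (22) and Lemma 4, and using $D\le12L$,

$$
\sum_\tau U_\tau\le12\gamma\,(3\zeta K+132\,DL\Lambda)\le R^{-3}+19008\,\gamma L^2\Lambda\le R^{-3}+\Lambda .
$$

Now (19) gives $S\ge-3R^{-3}\ge-\theta$, which proves (13).

(iii) We have $f^*\in[-N,N]$, and the run with $b_0=N$ returns a point because (1) is feasible. A run that returns "infeasible" shows $f^*\ge b_0$. Any other run gives a point with cost at most $b_0+\varepsilon/2$ and violations at most $\varepsilon/2$. After $O(L)$ bisection steps the interval has length at most $\varepsilon/2$, and the point belonging to its upper end is an $\varepsilon$-solution. ∎

Suppose in addition, as in [4], that Slater's condition holds and that the $f_i$ are strongly convex, with modulus $\sigma$. Let $(x^*,\mu^*)$ be a primal–dual solution of (1). Strong convexity of the Lagrangian at $\mu^*$ gives $\frac\sigma2\|x-x^*\|_2^2\le(1+\|\mu^*\|_1)\varepsilon$ for every $\varepsilon$-solution $x$. Theorem 5 then also bounds the number of calls needed to approach the minimiser.

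## IV. Optimality and an Example

There is an absolute constant $c>0$ such that, for all sufficiently small $\varepsilon$, deterministic minimisation of convex functions $[-1,1]^n\to[-1,1]$ to accuracy $\varepsilon$ needs at least $cn\ln(1/\varepsilon)$ first-order calls in the worst case [1]. Give such a function to agent $i$ and let all other functions in (1) vanish. This shows that the bound of Theorem 5 for that agent is optimal up to polylogarithmic factors.

For a comparison with other methods, let all agents have dimension $n$, and let

$$
g_{ij}(x_i)=\max_{\omega\in\Omega_{ij}}G_{ij}(x_i,\omega)
$$

be a worst-case consumption of resource $j$, with $G_{ij}$ bounded and convex in $x_i$. In general the vectors $g_i(x_i)$ span all $s$ dimensions, so no linear change of variables reduces the lifted blocks. The table lists the worst-case guarantees without logarithmic factors.

| Method | Oracle calls per agent |
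|---|---|
| Cutting planes in all $Nn$ variables | $Nn$ |
| Dual cutting planes with bounded multipliers and local cutting plane solves | $sn$ |
| [5], [6] applied to the lifted blocks | $n+s$, on average |
| Theorem 5 | $n$, for every agent |
| Lower bound [1] | $n$ |

The comparison is asymptotic. The constants and the power of $L$ have not been optimised, and the guarantee improves on the others only when $\min\{N,s/n\}$ exceeds a power of $L$.

## V. Conclusion

For feasible problems with bounded convex costs and separable coupling functions on compact convex sets, every agent can work at its own stand-alone oracle complexity, up to polylogarithmic factors. The number of agents and the number of nonlinear constraints enter only through logarithms. The algorithm uses exact integration and an exponentially large family of experts, and its communication has not been bounded. It remains open whether the same count can be reached in polynomial time, and whether the dependence on $\log s$ is necessary.

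## Appendix I: Proof of Preparatory Results

### A. Lemma 1

Suppose that $x$ solves (3). The set $(1-\theta)x_i+\theta\mathcal X_i$ has $\lambda_i$-measure $\theta^{n_i}$, and on it $m_i\le h_i(x_i)+2\theta\mathbf 1$. Restricting the integral in (4) to this set gives

$$
q_i(\mu)\le\mu^T(h_i(x_i)+2\theta\mathbf 1)+w_in_i\ln(1/\theta).
$$

Since $\ln(1/\theta)\le L$, summing over $i$ excludes (6).

Next suppose that no $\mu\ge\mathbf 0$ satisfies (6), and let $0<\xi\le N\theta$. The smooth function $\sum_iq_i(\mu)-\mu^T(b'-\xi\mathbf 1)$ vanishes at $0$ and is at most $LW-N\theta\|\mu\|_1$. It therefore has a maximiser over $\mu\ge\mathbf 0$, with $\|\mu\|_1\le LW/(N\theta)$. The optimality conditions give

$$
\sum_i\nabla q_i(\mu)\le b'-\xi\mathbf 1,\qquad \mu^T\Big(b'-\sum_i\nabla q_i(\mu)\Big)=\xi\|\mu\|_1 .
$$

For small $\xi$, all inequalities in (7) are strict.

In either case, the acceptable multipliers contain a nonempty relatively open subset of $\mathbb R^{s+1}_+$. Testing a fixed dense sequence finds one in finitely many steps. Each test uses only the models and sums over the network. ∎

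### B. Lemma 2

Linear images of log-concave measures are log-concave. We use two further facts from [15, Sec. 5]: a real log-concave random variable with standard deviation $\sigma$ has density at most $1/\sigma$, and it is at least its mean with probability at least $1/e$.

For $y\ne0$ put $|y|_*=(y^T\Sigma y)^{1/2}$ and $\xi(z)=y^T(z-z^\circ)/|y|_*$. Under $\nu^\circ$, the variable $\xi$ has mean $0$ and variance $1$. Hence

$$
\nu^\circ(\xi\ge1/6)\ge1/e-1/6>1/5,\qquad \nu(\xi\ge1/6)\ge1/5-\delta\ge1/10.\tag{23}
$$

(i) Since (23) holds for every $y$, the closed convex set $\mathcal X$ contains every $z$ with $\|z-z^\circ\|_{\Sigma^{-1}}\le1/6$. The claim follows from $2\rho<1/6$.

(ii) Chebyshev's inequality under $\nu^\circ$ gives $\nu(|\xi|\le2)\ge3/4-\delta\ge2/3$. By the density bound, the standard deviation of $\xi$ under $\nu$ is at most $6$. Thus $\nu(|\xi-\mathbb E_\nu\xi|\le12)\ge3/4$. These two events intersect, so $|\mathbb E_\nu\xi|\le14$ and $\mathbb E_\nu\xi^2\le16^2$. By the Cauchy–Schwarz inequality,

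$$
|\mathbb E_\nu\xi|=\Big|\int\xi\,(\sqrt\nu+\sqrt{\nu^\circ})(\sqrt\nu-\sqrt{\nu^\circ})\Big|\le17\delta .
$$

Take the supremum over $y$.

(iii) Let $z$ maximise $F$ over $z^\circ+2\mathcal B$, and let $y$ be a subgradient at $z$. Then $F(z)\le y^T(z-z^\circ)\le2\rho|y|_*$. If $y=0$, the claim is Jensen's inequality. Otherwise $F\ge|y|_*(\xi-2\rho)$ on $\mathcal X$. Together with $F\ge0$ and (23), this gives

$$
\mathbb E_\nu F\ge\frac{1/6-2\rho}{10}|y|_*\ge6\rho|y|_*\ge3F(z).
$$

Finally, $F(\bar z)\le F(z)$ by (ii). ∎

### C. Lemma 3

(i) The initial reserve gives $M\succeq\frac12\zeta^2I$. Hence $\kappa\le\sqrt2(n+1)/\zeta\le R/\zeta$, and $\zeta^2\le\gamma/\kappa$. So $\alpha\kappa\le\gamma$ in every slot. As $M$ only increases, $\kappa$ does not increase within a phase, and (8) shows that the lengths do not decrease.

By Lemma 2, $p\in z^\circ+\mathcal B$ and the points $p\pm u$ are interior. So are the phase centres, the initial points and the barycentres. Symmetry of $\mathcal B$ gives $\|(0,u)\|_{M^{-1}}\le\kappa$ on $\mathcal B$, whence $\|c(u)\|_2=\alpha\|(0,u)\|_{M^{-1}}\le\gamma$. Finally, $\mathcal U_\tau$ has length at most $6\alpha$, so Lemma 2(ii) and (10) give $d_\tau\in\mathcal B_\tau$.

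(ii) Consider iterations $0,\dots,k^*$, with $k^*\le K$, at none of which (6) holds. A superscript $k$ refers to step 3 of iteration $k$. Let $W$ denote the value of $\sum_in_iw_i$ after iteration $k^*$.

*Phases.* Put $V^k=\sum_iw_i^k\,\mathrm{KL}(\nu_i^k\|\lambda_i)$. By (5), (7) and the failure of (6), we have $0\le V^k\le LW+\zeta$. Weights and models only increase, so for $k<k'$,

$$
\begin{aligned}
V^{k'}&\ge\sum_iw_i^k\,\mathrm{KL}(\nu_i^{k'}\|\lambda_i)\\
&=\sum_iw_i^k\,\mathrm{KL}(\nu_i^{k'}\|\nu_i^k)+\sum_iq_i^k(\mu^k)-(\mu^k)^T\sum_i\mathbb E_{\nu_i^{k'}}m_i^k\\
&\ge\sum_iw_i^k\,H(\nu_i^{k'},\nu_i^k)^2+V^k-\zeta .
\end{aligned}\tag{24}
$$

The last step uses $\sum_i\mathbb E_{\nu_i^{k'}}m_i^k\le b'$, and then (5) and (7) at iteration $k$.

Phases of different agents overlap, so we apply (24) to dyadic intervals $[a2^v,(a+1)2^v]\subset[0,k^*]$, as in the Rademacher–Menshov inequality. For a fixed length, the terms $w_i^kH(\nu_i^{k'},\nu_i^k)^2$, summed over all agents and all such intervals $[k,k']$, total at most $LW+(K+1)\zeta\le2LW$. There are at most $3L$ lengths.

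The iterations from the opening to the closing of a phase form an interval that splits into at most $6L$ dyadic intervals. By the triangle and Cauchy–Schwarz inequalities, their values of $H^2$ sum to at least $\delta^2/(6L)$. Different phases of one agent use different dyadic intervals.

Number the phases of agent $i$ by $\pi=0,1,\dots$, and put $\omega_{i,\pi}=n_i^{-1}(1+\frac1{n_i\Gamma})^\pi$. Throughout phase $\pi$, including its opening iteration, $w_i^k\ge\omega_{i,\pi}/2$. If $P_i$ phases have been closed in step 4, then $\sum_{\pi<P_i}\omega_{i,\pi}=\Gamma(n_i\omega_{i,P_i}-1)$. Summing over the agents gives

$$
\frac{\delta^2}{12L}\,\Gamma\,(W-N)\le6L^2W .
$$

By (2), this means $W\le2N$. Hence $(1+\frac1{n_i\Gamma})^{P_i}\le2N$ for each $i$, and $P_i\le2n_i\Gamma L=O(n_iL^8)$.

*Slots.* Call a slot *capped* if $\alpha=\gamma/\kappa$. Lengths of completed slots lie in $[\zeta^2,1]$ and do not decrease within a phase. Each uncapped slot after the first doubles the length. A phase therefore has $O(L)$ uncapped slots, and it has at most two unconfirmed slots. It remains to count the confirmed capped slots.

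Take such a slot, with starting matrix $M$. Every point of $z^\circ+\mathcal B$ lies in $p+2\mathcal B$, so

$$
\kappa\le\|(1,p)\|_{M^{-1}}+2\|(0,u^0)\|_{M^{-1}}\le3\max_\pm\|(1,p\pm u^0)\|_{M^{-1}} .
$$

One of its reserve vectors $v$ thus satisfies $\|v\|_{M^{-1}}\ge\gamma/(6D)$.

Between the start of this slot and its confirmation, only the $2D$ vectors of the preceding slot can enter the reserve. Each has norm at most $\gamma/D$ with respect to the inverse of its own starting matrix, and hence with respect to $M^{-1}$. The matrix just before confirmation is therefore at most $2M$. Confirmation then multiplies its determinant by at least $1+\gamma^2/(72D^2)$.

The reserve matrix always lies between $\frac12\zeta^2I$ and $R^2I$, so its log-determinant varies by $O(n_iL)$. There are consequently $O(n_iLD^2/\gamma^2)=O(n_iL^7)$ confirmed capped slots, and $O(n_iL^9)$ slots in all.

*Totals.* Each slot uses at most $2D+1$ calls, each phase uses one more, and initialisation uses $2n_i$. This gives $O(n_iL^{10})$ calls and reserve points. Every iteration except the last opens a phase or completes a slot, so $k^*=O(N\bar nL^9)$. For sufficiently large $C_*$, all these counts are below $K/2$. By induction on the iteration, the limit $K$ is never reached, and the algorithm terminates. ∎

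### D. Lemma 4

Fix $\eta\in\mathcal T$ with $\eta\le\Lambda$. The initial scores sum to at most $2(s+1)$. Since $d_\tau\in\mathcal B_\tau$, the experts that fire on $u_\tau^\eta$ have at least the total score of those that fire on $d_\tau$. By (11), the sum of the scores never increases.

Suppose that an expert fires on $d_\tau$ in $N_d$ rounds and on $u^\eta_\tau$ in $N_u$ rounds. Its final score is at least $(10K)^{-\text{length}}(3/2)^{N_d}2^{-N_u}$. Using $\ln(2s+2)\le L$ and $\ln(10K)\le3L$, we obtain

$$
N_d\le2N_u+\tfrac52\,(L+3L\cdot\text{length}).\tag{25}
$$

We now select, in hindsight, an expert for row $j$. Its initial vector $\hat r$ is obtained by rounding each coordinate of $r$ down to a multiple of $\eta$. This takes at most $\Lambda/\eta$ letters and gives $\|r-\hat r\|_2^2\le\eta\Lambda$.

Call round $\tau$ a *mistake* if $|c_\tau(v)^T(r-\hat r)|>\eta$ for some $v\in\{u^\eta_\tau,d_\tau\}$. In that case, for one such $v$, include the letter that adds $\pm\eta c_\tau(v)$ with the sign of this inner product. Since $\|c_\tau(v)\|_2\le1$, this lowers $\|r-\hat r\|_2^2$ by at least $\eta^2$. There are thus at most $\Lambda/\eta$ mistakes. The word has length at most $2\Lambda/\eta$, so the expert belongs to the family.

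In a round without a mistake, $|\varphi_\tau(d_\tau)|\ge3\eta$ makes this expert fire on $d_\tau$, and firing on $u^\eta_\tau$ implies $|\varphi_\tau(u^\eta_\tau)|\ge\eta$. By (25) and $\eta\le\Lambda$,

$$
\begin{aligned}
\#\{\tau:|\varphi_\tau(d_\tau)|\ge3\eta\}
&\le2\,\#\{\tau:|\varphi_\tau(u^\eta_\tau)|\ge\eta\}+\frac{(3+17.5L)\Lambda}{\eta}\\
&\le\frac1\eta\Big(2\sum_\tau|\varphi_\tau(u_\tau^\eta)|+20L\Lambda\Big).
\end{aligned}\tag{26}
$$

Finally, let $X_\tau=\min\{\Lambda,|\varphi_\tau(d_\tau)|\}$. The rounds with $X_\tau<3\zeta$ contribute at most $3\zeta K$ to $\sum_\tau X_\tau$. Every other round has a threshold $\eta\in\mathcal T$ with $3\eta\le X_\tau<6\eta$, and then $\eta\le\Lambda$. Multiplying (26) by $6\eta$ and summing over the thresholds $\eta\le\Lambda$, of which there are fewer than $D$, proves (12). ∎
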